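# Spikes in motion: Benign overfitting of feature learning networks in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks can interpolate noisy data consistently in fixed dimension once a small high-frequency fluctuation is added to their activation function. This is known in the kernel regime, where the hidden representation does not change. We put the fluctuation into the last hidden layer of a deep network whose representation is trained as well. The spikes that fit the noise then sit on a moving representation and act on it with large gradients. We prove that gradient flow on all weights still reaches zero training error and is consistent, for backbones of any depth, provided the last hidden layer is wide and also receives the input. We then determine how the fluctuation affects feature learning. The representation freezes before the training error falls appreciably below the Bayes risk. What happens earlier depends on the spike width $\gamma$ and the induced ridge parameter $\lambda$. For a fixed backbone and zero initial output, features are learned as without the fluctuation if $\lambda\ll\gamma$. If $\lambda\gg\gamma$, they are pinned at initialization, and they stay there forever when the noise dominates the signal. In an explicit example, the interpolating network attains an almost parametric rate that no linear estimator can reach.

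## 1 Introduction

Neural networks learn representations, and they can fit noisy labels and still generalize. The second property, called benign overfitting, is best understood for models that lack the first, such as linear and kernel regression (Bartlett et al., 2020, 2021). In fixed dimension, standard kernel interpolants are inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022). Haas et al. (2023) found a remedy. Adding a tiny sine wave to the activation function adds a narrow spike to the neural tangent kernel (NTK). The spike absorbs the noise and acts as a ridge penalty on the rest of the model.

Their analysis uses the closed form of kernel regression. They leave open whether the idea works for more complex architectures and under feature learning. They suggest that in a deep network it may suffice to modify the last activation, and they ask when deleting the fluctuation after training recovers the signal.

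Feature learning creates a difficulty that kernels do not have. A spike is built at the current representation of a training point. When the representation moves by more than the spike width, the point loses its spike. The spikes are also so steep that the gradients they send to earlier layers can dominate those of the signal.

In this paper, we answer these questions for networks consisting of a general backbone and a wide last hidden layer that also sees the input. All weights are trained together, without a penalty or a stopping rule.

- The network interpolates and is consistent in every dimension. Deleting the fluctuation recovers the signal (Theorem 1).
- The representation freezes before overfitting begins, so fitting the noise does not undo the learned features (Theorem 3).
- There is a sharp threshold for feature learning. On one side the backbone trains as if the fluctuation were absent. On the other, a fluctuation of vanishing amplitude stops it from moving (Theorems 4 and 5).
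- The interpolating network can beat every linear estimator by a polynomial factor (Corollary 7).

The main technical tool is Proposition 2. It shows that the trained network satisfies the basic inequality of ridge regression, however its representation has moved. Consistency follows from this inequality, and freezing follows from its case of near equality.

## 2 Setup and prerequisites

**Notation.** We write $|\cdot|$ for Euclidean norms. On $\mathbb R^n$ we use $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$ and its norm $\|\cdot\|_n$, identifying functions with their values on the training inputs. Constants $C,c>0$ may change between lines and do not depend on the sample size $n$ or the width $m$.

**Regression setup.** The data $D=((x_i,y_i))_{i\le n}$ are i.i.d. from a distribution $P$ on $\mathbb S^d\times\mathbb R$, with $d\ge1$ fixed. Let $f^*(x)=\mathbb E[y|x]$, let $\xi=y-f^*(x)$, and let $\sigma^2=\mathbb E\xi^2$ be the Bayes risk. The training error and the excess risk are
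$$R_D(f)=\|f-y\|_n^2,\qquad \mathcal E(f)=\|f-f^*\|_{L_2(P_X)}^2 .$$
We always assume the following.

- **(D)** The target $f^*$ is bounded and $\mathbb E[e^{s\xi}|x]\le e^{Cs^2}$ for all $s$. For some $\beta>0$, every ball of radius $t$ has $P_X$-measure at most $Ct^\beta$.

If $P_X$ has a bounded density, then $\beta=d$.

**The network.** A *backbone* is a map $h_\theta:\mathbb S^d\to\mathbb S^k$ that is $C^2$ in its parameter $\theta\in\mathbb R^p$. Any smooth vector-valued network becomes a backbone after the normalization $\nu(h)=(h,1)/\sqrt{1+|h|^2}$. The *representation* is the unit vector
$$z_\theta(x)=3^{-1/2}\,(1,\,x,\,h_\theta(x)),$$
which contains a bias coordinate and a skip connection from the input. It is passed to a residual block of width $m$, the *head*:
$$F(x)=\langle v,z_\theta(x)\rangle+\frac1{\sqrt m}\sum_{j=1}^m c_j\,(\phi+\omega)\big(\langle w_j,z_\theta(x)\rangle\big).$$
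The base activation $\phi$ is smooth, and each of its derivatives of order at least one is bounded. Examples are tanh, softplus and GELU. The fluctuation is that of Haas et al. (2023), reparametrized as
$$\omega(s)=\gamma\sqrt{\frac{n\lambda}{1+\gamma^2}}\,\big(\sin(s/\gamma)+\cos(s/\gamma)\big),\qquad \gamma=n^{-a},\quad\lambda=n^{-b}.$$
Its amplitude tends to zero if $2a+b>1$. All results assume that $a>2/\beta$, $b>0$, $n$ is large, and $m\ge n^A$ for a sufficiently large constant $A$.

**Training.** The initial values $\theta_0$ and $v_0$ are independent of the data, with $|v_0|\le1$. The other weights are initialized antisymmetrically (Zhang et al., 2020). That is, $m$ is even, $w_j=w_{j+m/2}\sim\mathcal N(0,I)$ independently for $j\le m/2$, and $c_j=-c_{j+m/2}=1$. All parameters follow the gradient flow of $\frac12R_D(F)$.

We write $F_t$ for the network at time $t$, $r_t=F_t-y$ for its residuals, and $z_i(t)=z_{\theta_t}(x_i)$. The *signal network* $S_t$ has the same weights as $F_t$, but with $\omega$ deleted.

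**The two kernels of the head.** As a function of $z$, the head is in the NTK regime (Jacot et al., 2018). Its tangent kernel is close to $\kappa(\langle z,z'\rangle)+n\lambda\,q(z,z')$, where
$$\kappa(t)=t+\sum_{i\ge0}(i+1)\phi_i^2t^i,\qquad q(z,z')=\frac{\gamma^2+\langle z,z'\rangle}{\gamma^2+1}\,e^{-|z-z'|^2/(2\gamma^2)},$$
and $\phi_i$ are the normalized Hermite coefficients of $\phi$. The backbone is not linearized.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa(\langle z,z'\rangle)$. Let $\mathcal H_0$ be the RKHS of $\kappa((1+\langle x,x'\rangle)/3)$ on $\mathbb S^d$. If $\phi$ is not a polynomial, all Taylor coefficients of this kernel in $\langle x,x'\rangle$ are positive. Then $\mathcal H_0$ contains all polynomials and is dense in $L_2(P_X)$.

## 3 Related work

**Overfitting in fixed dimension.** Inconsistency results cover kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023), Sobolev norms (Karhadkar et al., 2026) and univariate minimum-norm ReLU networks (Joshi et al., 2024). Singular smoothing kernels interpolate consistently (Belkin et al., 2019). The closest work is Haas et al. (2023), from which we take the activation function. It builds on the decomposition into a simple and a spiky part described by Bartlett et al. (2021).

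**Feature learning.** Benign overfitting beyond the kernel regime has been proved for high-dimensional classification (Frei et al., 2022; Cao et al., 2022). For regression, Montanari and Urbani (2025) use methods from statistical physics to predict that standard two-layer networks unlearn their features on the way to interpolation. Boncoraglio and Zdeborová (2026) study when kernel gradient flow gains from early stopping, and leave deep feature learning networks open.

**Memorizing components.** Hu et al. (2020) add one trainable variable per training example and show that this yields kernel ridge regression in the NTK regime. Crane and Roosta (2021) and Azizan et al. (2022) study the optimization of nonlinear models with such variables. Yang et al. (2023) memorize residuals after training. Our spikes play a similar role, but they are functions of the representation and interact with it throughout training.

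**Techniques.** We use standard lazy training and path length arguments (Chizat et al., 2019; Oymak and Soltanolkotabi, 2019), and the regret identity of online gradient descent (Zinkevich, 2003). Pinning of gradient flows by rapid oscillations is known in mechanics (Abeyaratne et al., 1996). Here the trajectory creates its own obstacles, as in self-attracting diffusions (Cranston and Le Jan, 1995).

## 4 Benign overfitting on a moving representation

### 4.1 Consistency for general backbones

**Assumptions on the backbone.** We allow either of the following.

- **(B1)** The backbone may depend on $n$, with $k\le n^C$ and $p$ arbitrary. The Lipschitz constant of $x\mapsto h_\theta(x)$ is at most $C(1+|\theta-\theta_0|)^L$.
- **(B2)** The backbone, $\theta_0$ and $v_0$ do not depend on $n$. The maps $h$, $\partial_\theta h$ and $\partial_\theta^2h$ are continuous in $(\theta,x)$, and $\|\partial_\theta h\|\le C(1+|\theta|)^L$.

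Assumption (B1) covers wide networks of depth $L$ with the feature learning scaling of Yang and Hu (2021). Their layers can be written as $h\mapsto k^{-1/2}\varphi(\sqrt k\,Wh)$, with a smooth Lipschitz activation $\varphi$ and $\|W\|=O(1)$ at initialization. Assumption (B2) covers fixed smooth architectures, including convolutional, residual and attention networks.

**Theorem 1 (Training to interpolation is consistent).** *Let $\eta>0$ be small, and assume one of the following.*

1. *(B1) holds and $b<2/(2+d(L+1))$. Set $\tau_n=n^{-c}$ for a suitable $c>0$.*
2. *(B2) holds and $b<1$. Set $\tau_n=n^{b-1+\eta}$.*
3. *(B2) holds, $b$ is arbitrary, and the final predictions are clipped at $\pm\log n$. Set $\tau_n=n^{-1+\eta}$.*

*With probability tending to one, the weights converge, $R_D(F_t)\le Ce^{-\lambda t}$, and the final predictor interpolates the data. Moreover, $\|F_\infty-S_\infty\|_{L_2(P_X)}^2\le C/n$, and*
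$$\mathcal E(F_\infty)\le C\inf_{f\in\mathcal H_0}\Big(\|f-f^*\|_n^2+\lambda\big(1+\|f\|_{\mathcal H_0}^2\big)\Big)+C\tau_n,\tag{1}$$
$$\mathcal E(F_\infty)\le C\inf_{t\ge0}\Big(\|S_t-f^*\|_n^2+\lambda(1+t)\Big)+C\tau_n.\tag{2}$$
*If $\phi$ is not a polynomial, then $\mathcal E(F_\infty)\to0$ and $\mathcal E(S_\infty)\to0$ in probability.*

Bound (1) holds even if the backbone learns nothing useful. Bound (2) says that accuracy reached by the signal network at a time $t\ll1/\lambda$ is retained at interpolation, up to a constant factor and a small remainder. Both follow from a statement about training errors.

**Proposition 2 (Ridge inequality for a moving representation).** *Let $k\le n^C$. With probability tending to one, for all $f\in\mathcal H_0$ and $t\ge0$,*
$$R_D(S_\infty)\le R_D(f)+2\lambda(1+\|f\|_{\mathcal H_0})^2,\qquad R_D(S_\infty)\le R_D(S_t)+C\lambda(1+t).$$

**Proof idea.** The spike kernel makes $\|r_t\|_n$ decay at rate at least $\lambda$. It also lets the spikes grow to size at most $\lambda\int_0^t\|r_u\|_n\,du$, wherever they are built. Since the two constants agree, the sum of these quantities is nonincreasing, up to small errors. This sum bounds the training error of the signal network. The comparison with $f$ uses a function in $\mathcal H$ that reads only the skip connection. Appendices A to C contain the full proofs. ∎

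### 4.2 The representation freezes before the noise is fitted

We now add an assumption that guarantees noise in every label.

- **(N)** The noise $\xi$ is independent of $x$, and $\mathbb P(\xi=0)=0$.

**Theorem 3 (Overfitting takes place at a frozen representation).** *In any case of Theorem 1, assume (N) and let $\phi$ not be a polynomial. For $\epsilon>0$, let $\mathcal T_\epsilon$ be the set of times at which $R_D(F_t)\le(1-\epsilon)\sigma^2$ or $t\ge\epsilon/\lambda$. Then, in probability,*
$$\sup_{t\in\mathcal T_\epsilon}\ \frac1n\,\#\big\{i:\ |z_i(t)-z_i(\infty)|>\epsilon\gamma\big\}\longrightarrow0 .$$

Thus, once the training error is one percent below the Bayes risk, almost all training points are already at their final representation, to within a small fraction of the spike width.

**Proof idea.** The signal network cannot fit the noise, so Proposition 2 is almost an equality. This requires almost all of the spike built for a training point to lie at that point's final position. A point that leaves this position loses its spike, and the loss has no room for such an increase. See Appendix D. ∎

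## 5 When are features learned?

We assume (B2) in this section and compare with the network without fluctuation. For a wide head, its training is the gradient flow of $\frac12R_D(U\circ z_\theta)$ over $(\theta,U)\in\mathbb R^p\times\mathcal H$, started at $(\theta_0,\langle v_0,\cdot\rangle)$. We call this the *reference flow*. We write $\theta_t^\circ$, $z_i^\circ(t)$ and $S_t^\circ$ for its backbone, representation and predictor. Up to time $T$, it moves a distance $O(\sqrt T)$.

### 5.1 Weak spikes or a moving start preserve feature learning

**Theorem 4 (The backbone follows the reference flow).** *Let*
$$d_T=\sup_{t\le T}\big(|\theta_t-\theta_t^\circ|+\|S_t-S_t^\circ\|_\infty\big).$$
*The following hold with probability tending to one.*

*(a) Fix $\rho>0$. There is a constant $C$, independent of $a$, $b$ and $T$, such that*
$$d_T\le Ce^{CT}\lambda/\gamma$$
*whenever the right side is below one and the reference flow stays within distance $\rho$ of its start until time $T$.*

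*(b) Fix $T,c>0$. If $|\dot z_i^\circ(t)|\ge c$ for all $i$ and all $t\le T$, then $d_T\le C\lambda$, whatever the value of $a$.*

Together with (2), this transfers guarantees for the early-stopped reference flow to the interpolating network.

**Proof idea.** The spikes exert a force of at most $Ct\lambda/\gamma$ on the backbone, which gives (a). A moving point spends only time $O(\gamma)$ within one spike width of any location. The trail it leaves has height $O(\lambda\gamma)$ and slope $O(\lambda)$, which gives (b). See Appendix E. ∎

### 5.2 Strong spikes pin a representation that starts at rest

If $v_0=0$, the initial network is the zero function, as in the experiments of Haas et al. (2023). The backbone then starts with zero velocity, so Theorem 4(b) does not apply.

**Theorem 5 (Pinning).** *Assume (N), $v_0=0$ and $b<a$, and let $\phi$ not be a polynomial. Suppose that*
$$\Sigma=\mathbb E\big[\partial_\theta z_{\theta_0}(x)^\top\partial_\theta z_{\theta_0}(x)\big]$$
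*is positive definite.*

*(a) There is $t_0>0$ such that $\sup_{t\le t_0}|\theta_t-\theta_0|\le\gamma$ with probability tending to one.*

*(b) There is $c_*>0$, depending only on the backbone, $\theta_0$ and $P_X$, with the following property. If $\|f^*\|_{L_2(P_X)}\le c_*\sigma$, then $\sup_{t\ge0}|\theta_t-\theta_0|\le\gamma$ with probability tending to one.*

The condition on $\Sigma$ says that no parameter direction is redundant. For example, it holds for $h_\theta(x)=\nu(\tanh(Wx))$ when $P_X$ has a density.

**Proof idea.** The gradient of the signal grows at most like $t$. The spikes pull the backbone towards its past positions, with a force that can reach order $t\lambda/\gamma$. A maximum principle controls this competition until time $\epsilon/\lambda$, and Theorem 3 covers all later times. See Appendix F. ∎

**Remark 6 (The threshold is sharp).** In the setting of Theorem 5, expanding the reference flow at time zero gives
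$$\theta_t^\circ-\theta_0=\frac{t^2}4\,\nabla_\theta\Big[\frac1{n^2}\sum_{i,j}y_iy_j\,\kappa\big(\langle z_\theta(x_i),z_\theta(x_j)\rangle\big)\Big]_{\theta=\theta_0}+O(t^3).$$
Suppose the population limit of this gradient is nonzero, so that the reference backbone moves. Then, for $a\ne b$, the backbone follows the reference flow on all bounded time intervals if and only if $b>a$. By Theorem 1, overfitting is benign on both sides of the threshold. For bounded densities in dimension $d\ge3$, the range $2/d<a<b<1$ gives feature learning and benign overfitting without clipping.

### 5.3 An interpolating network that beats all linear estimators

Let $P_X$ be uniform, let $\xi\sim\mathcal N(0,1)$ be independent of $x$, and set $\psi(s)=\frac12\max(s,0)^3$. For $\theta\in\mathbb R^d$, consider the one-neuron backbone
$$h_\theta(x)=\big(\sqrt{1-\psi^2},\ \psi\big)\big(\langle\nu(\theta),x\rangle\big).$$
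Take $\phi=0$ and $\theta_0=0$, and let $v_0$ be the last standard basis vector. The targets are $f^*(x)=3^{-1/2}\psi(\langle\nu(\theta^*),x\rangle)$ with $|\theta^*|\le\epsilon_0$.

An estimator is *linear* if it has the form $\sum_i\ell_i(x;x_1,\dots,x_n)\,y_i$. This includes ridge regression, gradient flow and interpolation with any kernel chosen independently of the labels, spiky or not.

**Corollary 7 (Separation from kernels).** *There is $\epsilon_0>0$ such that the following holds. If $a>3/d$ and $b-a$ is large enough, the clipped interpolating network satisfies, for every $\eta>0$,*
$$\sup_{|\theta^*|\le\epsilon_0}\mathbb E\,\mathcal E(F_\infty)\le Cn^{-1+\eta}.$$
*Every linear estimator $\hat f$ satisfies $\sup_{|\theta^*|\le\epsilon_0}\mathbb E\,\mathcal E(\hat f)\ge c\,n^{-7/(d+7)}$.*

The proof is in Appendix G.

## 6 Conclusion

Benign overfitting through spiky activation functions does not require a fixed representation. A fluctuation in the last hidden layer regularizes the whole network and freezes its representation before the noise is fitted. Feature learning does add a constraint on the design. For kernels, narrowing the spikes costs nothing. In a deep network that starts at rest, spikes narrower than $\lambda$ can prevent the representation from being learned.

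**Future work.** Our proofs need the input skip connection, smooth activations, continuous time, and a head of large polynomial width. They do not cover a head that is itself in a feature learning parametrization. The threshold is proved only for fixed backbones, and the critical case $a=b$ remains open. We also do not know when pinning lasts forever at high signal-to-noise ratio.

## Appendix A. The head at finite width

We call a quantity *negligible* if, for any prescribed $K$, it is at most $n^{-K}$ for large $n$, provided $A$ is large enough. We write $\delta$ for such quantities. They remain negligible after multiplication by a fixed power of $n$. Only finitely many occur, so one value of $A$ suffices.

Set $Y=\|f^*\|_\infty+\sigma+2$ and $\rho_n=2Y\lambda^{-1/2}$. Gradients in $z$ are spherical gradients, and $\partial z_i(t)$ denotes the Jacobian $\partial_\theta z_{\theta_t}(x_i)$.

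**Bounds for the kernels.** Write $\kappa(t)=\sum_i\kappa_it^i$. All derivatives of $\phi$ are square integrable under the Gaussian measure, so $\kappa_i$ decays faster than any power of $i$. Every $U\in\mathcal H$ has the form $\sum_i\sqrt{\kappa_i}\langle T_i,z^{\otimes i}\rangle$ with $\sum_i|T_i|^2=\|U\|_{\mathcal H}^2$. By Cauchy–Schwarz,
$$\sup_{|z|\le1}\|D^jU(z)\|\le C_j\|U\|_{\mathcal H}\qquad(j\ge0),\tag{A.1}$$
with $C_j$ independent of $k$.

For unit vectors $z,z'$, let $\varrho=|z-z'|/\gamma$ and let $P_z$ be the projection onto $z^\perp$. Differentiation in $z$ gives
$$\nabla q(z,z')=-\frac1{\gamma^2}\,\frac{2\gamma^2+\langle z,z'\rangle}{1+\gamma^2}\,e^{-\varrho^2/2}P_z(z-z').\tag{A.2}$$
We have $q(z,z)=1$ and
$$|q(z,z')|\le e^{-\varrho^2/2},\qquad|\nabla q(z,z')|\le2\gamma^{-1}e^{-\varrho^2/4}.\tag{A.3}$$

Let $\pi=(v,(c_j,w_j)_j)$ be the head parameters. Write the head as $N^\phi(z)+N^\omega(z)$, where $N^\phi$ includes the linear term. For $\alpha,\alpha'\in\{\phi,\omega\}$, set
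$$K_\pi^{\alpha\alpha'}(z,z')=\langle\nabla_\pi N^\alpha(z),\nabla_\pi N^{\alpha'}(z')\rangle .$$

**Lemma A.1.** *With probability $1-O(1/n)$, the functions*
$$K_\pi^{\phi\phi}-\kappa(\langle z,z'\rangle),\qquad K_\pi^{\omega\omega}-n\lambda q,\qquad K_\pi^{\phi\omega},\qquad K_\pi^{\omega\phi}$$
*and their gradients in $z$ are negligible, uniformly over unit vectors $z,z'$ and $|\pi-\pi_0|\le\rho_n$.*

*Proof.* Apart from the term $\langle z,z'\rangle$ in $K^{\phi\phi}$, each kernel is the average over neurons of
$$\alpha(\langle w,z\rangle)\,\alpha'(\langle w,z'\rangle)+c^2\langle z,z'\rangle\,\dot\alpha(\langle w,z\rangle)\,\dot\alpha'(\langle w,z'\rangle),$$
where the dot denotes the derivative of the activation.

**Step 1: Expectations at initialization.** For $(\phi,\phi)$, the Hermite expansion gives $\kappa$. For $(\omega,\omega)$, use
$$(\cos s\pm\sin s)(\cos s'\pm\sin s')=\cos(s-s')\pm\sin(s+s').$$
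The sine term has mean zero, and the Gaussian characteristic function gives $n\lambda q$. In particular, $q$ is positive semidefinite.

The mixed summands and their directional derivatives are finite sums of terms $G(w)\sin(\langle w,z''\rangle/\gamma)$ and $G(w)\cos(\langle w,z''\rangle/\gamma)$, with $z''\in\{z,z'\}$ and coefficients at most $n^C$. Here $G$ is $\phi$ or one of its derivatives, evaluated at a unit linear form, times at most one further unit linear form. Integrating by parts $J$ times in the direction $z''$ bounds each expectation by $C_Jn^C\gamma^J$. This is negligible because $J$ is arbitrary.

**Step 2: Concentration.** At initialization, each summand and its derivative in a direction $e$ are bounded by $n^C(1+|w|)^3$. They are Lipschitz in $(z,z',e)$ on the product of unit balls, with the same constant. This index set has dimension at most $n^C$, and $\mathbb E(1+|w|)^6\le n^C$. Symmetrization and Dudley's entropy bound, applied to the $m/2$ independent neurons, bound the expected uniform deviation by $n^C/\sqrt m$.

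**Step 3: Perturbation.** Moving neuron $j$ by a distance $\Delta_j\le\rho_n$ changes its summand and the derivative by at most $n^C(1+|w_j|)^3\Delta_j$. Since $\sum_j\Delta_j^2\le\rho_n^2$, the average changes by at most
$$n^C\Big(\frac1m\sum_j(1+|w_j|)^6\Big)^{1/2}\frac{\rho_n}{\sqrt m}.$$
Markov's inequality in Steps 2 and 3 finishes the proof. ∎

**The good event.** Fix $a'\in(2/\beta,a)$. From now on we work on the event on which Lemma A.1 holds and
$$\|\xi\|_n\le\sigma+1,\qquad\min_{i\ne j}|x_i-x_j|\ge n^{-a'}.$$
By (D), Chebyshev's inequality and a union bound, it has probability $1-O(n^{-1}+n^{2-a'\beta})$. On this event, $\|r_0\|_n\le Y$. The skip connection gives $|z_i(t)-z_j(u)|\ge n^{-a'}/\sqrt3$ for $i\ne j$ and all $t,u$. By (A.3), both $q$ and $\nabla q$ are negligible at such pairs.

Define
$$U_t=\langle v_0,\cdot\rangle-\int_0^t\frac1n\sum_ir_i(u)\,\kappa(\langle\cdot,z_i(u)\rangle)\,du,\qquad g_t=-\lambda\sum_i\int_0^tr_i(u)\,q(\cdot,z_i(u))\,du .$$

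**Lemma A.2.** *The flow exists for all times and has total length less than $\rho_n$. Moreover, $\|U_t\|_{\mathcal H}\le1+\rho_n$, and for some $\lambda'=\lambda-\delta$,*
$$\tfrac d{dt}\|r_t\|_n\le-\lambda'\|r_t\|_n .\tag{A.4}$$
*The functions $N_t^\phi-U_t$ and $N_t^\omega-g_t$ and their gradients are uniformly bounded by $\delta\min(t,1)$.*

*Proof.* Let $\vartheta=(\theta,\pi)$. We may assume $r_t\neq0$, since otherwise the flow is stationary. While $|\vartheta_t-\vartheta_0|\le\rho_n$, Lemma A.1 and separation give
$$|\dot\vartheta_t|^2\ge|\dot\pi_t|^2\ge\|\dot U_t\|_{\mathcal H}^2+\lambda'\|r_t\|_n^2 .$$
Since $\frac d{dt}\|r_t\|_n=-|\dot\vartheta_t|^2/\|r_t\|_n$, we obtain (A.4) and $\sqrt{\lambda'}\,|\dot\vartheta_t|\le-\frac d{dt}\|r_t\|_n$. The length is therefore at most $Y/\sqrt{\lambda'}<\rho_n$. Hence the flow never leaves the ball, and it converges.

The bound on $U_t$ follows from $\|\dot U_t\|_{\mathcal H}\le|\dot\vartheta_t|$ and $\|U_0\|_{\mathcal H}\le1$, where we use $\kappa_1\ge1$. Finally, $N_0^\phi=U_0$, $N_0^\omega=0$, and
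$$\partial_tN_t^\alpha(z)=-\frac1n\sum_ir_i(t)\,\big(K_{\pi_t}^{\alpha\phi}+K_{\pi_t}^{\alpha\omega}\big)(z,z_i(t)).$$
Apply Lemma A.1 and $\int_0^t\|r_u\|_n\,du\le Y\min(t,1/\lambda')$. ∎

The functions $S_t$ and $U_t\circ z_{\theta_t}$ differ negligibly in supremum norm, and we identify them below. Let
$$s_i(t)=-\lambda\int_0^tr_i(u)\,q(z_i(t),z_i(u))\,du .$$
Separation gives
$$r_t=S_t+s_t-y+O(\delta).\tag{A.5}$$
Under (B2), the chain rule also gives
$$\dot\theta_t=-\frac1n\sum_ir_i(t)\,\partial z_i(t)^\top\nabla U_t(z_i(t))+\Gamma_t+O(\delta\min(t,1)),\tag{A.6}$$
where the force exerted by the spikes is
$$\Gamma_t=\frac\lambda n\sum_ir_i(t)\int_0^tr_i(u)\,\partial z_i(t)^\top\nabla q(z_i(t),z_i(u))\,du .\tag{A.7}$$

## Appendix B. Proof of Proposition 2

**Step 1: A monotone quantity.** Define
$$I_t=\lambda'\int_0^t\|r_u\|_n\,du,\qquad\Phi_t=\|r_t\|_n+I_t .$$
By (A.4), $\Phi_t$ is nonincreasing, with $\Phi_0\le Y$ and $\Phi_\infty=I_\infty$. Since $|q|\le1$, we have $\|s_t\|_n\le I_t+\delta$. Hence (A.5) yields
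$$R_D(S_t)^{1/2}\le\Phi_t+\delta,\qquad\Phi_t\le R_D(S_t)^{1/2}+2I_t+\delta .\tag{B.1}$$
It follows that $R_D(S_\infty)^{1/2}\le R_D(S_t)^{1/2}+2\lambda tY+\delta$. Both square roots are at most $Y+\delta$, which proves the second inequality of the proposition.

**Step 2: The spikes in feature space.** Let $e_i(t)=q(\cdot,z_i(t))$, a unit vector in the RKHS $\mathcal H_q$ of $q$. Equip $\mathcal H_q^n$ with the inner product averaged over the $n$ coordinates. Define $\chi_t\in\mathcal H_q^n$ by
$$\chi_{t,i}=-\lambda\int_0^tr_i(u)\,e_i(u)\,du .$$
Then $s_i(t)=\langle\chi_{t,i},e_i(t)\rangle$, and so $\frac d{dt}\|\chi_t\|^2=-2\lambda\langle r_t,s_t\rangle_n$. Therefore
$$R_D(S_\infty)-\delta\le\|s_\infty\|_n^2\le\|\chi_\infty\|^2=-2\lambda\int_0^\infty\langle r_t,s_t\rangle_n\,dt .\tag{B.2}$$

**Step 3: A comparator that ignores the backbone.** Let $\Pi$ project onto the first $d+2$ coordinates of $z$. Since all $\kappa_i\ge0$, the kernel $\kappa(\langle z,z'\rangle)-\kappa(\langle\Pi z,\Pi z'\rangle)$ is positive semidefinite. Hence every $f\in\mathcal H_0$ has an extension $U^f\in\mathcal H$ with $\|U^f\|_{\mathcal H}\le\|f\|_{\mathcal H_0}$ and $U^f\circ z_\theta=f$ for every $\theta$. The reproducing property gives
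$$\tfrac d{dt}\|U_t-U^f\|_{\mathcal H}^2=-2\langle r_t,S_t-f\rangle_n .$$
Integrating, we get
$$2\int_0^\infty\langle r_t,S_t-f\rangle_n\,dt\le(1+\|f\|_{\mathcal H_0})^2 .\tag{B.3}$$

**Step 4: Combining the bounds.** Substitute $s_t=r_t-(S_t-f)-(f-y)+O(\delta)$ into (B.2). Using (B.3) and Cauchy–Schwarz, and absorbing the negligible terms, we obtain
$$R_D(S_\infty)\le-2\int_0^\infty\|r_t\|_n\,dI_t+2\Phi_\infty R_D(f)^{1/2}+2\lambda(1+\|f\|_{\mathcal H_0})^2 .$$
Since $\|r_t\|_n=\Phi_t-I_t$ and $I_\infty=\Phi_\infty$,
$$2\int_0^\infty\|r_t\|_n\,dI_t=\Phi_\infty^2+2\int_0^\infty(\Phi_t-\Phi_\infty)\,dI_t .$$
Completing the square gives
$$R_D(S_\infty)+\big(\Phi_\infty-R_D(f)^{1/2}\big)^2+2\int_0^\infty(\Phi_t-\Phi_\infty)\,dI_t\le R_D(f)+2\lambda(1+\|f\|_{\mathcal H_0})^2 .\tag{B.4}$$
The two additional terms on the left are nonnegative. ∎

## Appendix C. Proof of Theorem 1

**Lemma C.1.** *Let $\mathcal F$ be a fixed class of functions bounded by $\Lambda\ge\|f^*\|_\infty$. Suppose it has an $\epsilon$-net in supremum norm of size at most $N$, where $\epsilon\le1$ and $N\ge n$. Set $\Delta=\epsilon+\log N/n$. With probability $1-O(1/n)$, every $f\in\mathcal F$ satisfies*
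$$|\langle\xi,f-f^*\rangle_n|\le C\sqrt\Delta\,\|f-f^*\|_n+C\Delta,\tag{C.1}$$
$$\mathcal E(f)\le C\big(\|f-f^*\|_n^2+\epsilon^2+\Lambda^2\log N/n\big).\tag{C.2}$$

*Proof.* For a net point $f$, the sub-Gaussian tail bound and Bernstein's inequality give
$$|\langle\xi,f-f^*\rangle_n|\le C\|f-f^*\|_n\sqrt{\log N/n},\qquad\mathcal E(f)\le2\|f-f^*\|_n^2+C\Lambda^2\log N/n,$$
with probability at least $1-3N^{-2}$. Take a union bound. Passing from a net point to a nearby function changes each norm by at most $\epsilon$, and the inner product by at most $\epsilon\|\xi\|_n\le C\epsilon$. ∎

Since $R_D(f)-R_D(f^*)=\|f-f^*\|_n^2-2\langle\xi,f-f^*\rangle_n$, inequality (C.1) implies
$$\tfrac12\|f-f^*\|_n^2-C\Delta\le R_D(f)-R_D(f^*)\le2\|f-f^*\|_n^2+C\Delta .\tag{C.3}$$

*Proof of Theorem 1.* Convergence and the decay of the training error follow from Lemma A.2. Clipping preserves interpolation because $\max_i|y_i|\le\log n$ with probability $1-O(1/n)$.

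**Step 1: The spikes are small in $L_2(P_X)$.** The open balls of radius $n^{-a'}/2$ around the training inputs are disjoint. By (A.3), $|F_\infty-S_\infty|$ is at most $\lambda\int_0^\infty|r_i(u)|\,du+\delta$ on the $i$-th ball, and it is negligible outside all balls. By Minkowski's inequality, the squares of these $n$ bounds sum to at most $Cn$. Thus
$$\|F_\infty-S_\infty\|_{L_2(P_X)}^2\le Cn^{1-a'\beta}+\delta\le C/n .$$

**Step 2: Covering numbers.** Every $S_t$ belongs to
$$\mathcal F=\{U\circ z_\theta:\ \|U\|_{\mathcal H}\le1+\rho_n,\ |\theta-\theta_0|\le\rho_n\}.$$
This class is bounded by $\Lambda=Cn^{b/2}$. We use the following bound of Kolmogorov and Tikhomirov (1959). On a ball or sphere of dimension $\ell$, functions with derivatives up to order $j$ bounded by $B\ge1$ have $\epsilon$-entropy at most $C_{j,\ell}(B/\epsilon)^{\ell/j}$ in supremum norm. For $j=1$, this includes Lipschitz functions.

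Under (B1), the class is Lipschitz with constant $C\rho_n^{L+1}$. Hence
$$\Lambda^2\log N/n\le Cn^{b+bd(L+1)/2-1}\epsilon^{-d}.$$
The exponent of $n$ is negative in case 1. Taking $\epsilon=n^{-c}$ with $c$ small makes all remainders in Lemma C.1 at most $C\tau_n$.

Under (B2), take $\epsilon=1/n$. The map $\theta\mapsto U\circ z_\theta$ is $n^C$-Lipschitz in supremum norm. By (A.1),
$$\log N\le C_j(n\rho_n)^{(d+k+3)/j}+Cp\log n\le Cn^{\eta/2}$$
for large $j$. The remainders are then at most $C\tau_n$ in case 2. In case 3, we apply (C.1) to $\mathcal F$ and (C.2) to the clipped class, for which $\Lambda=\log n$. Clipping increases neither the covering number nor the distance to $f^*$.

**Step 3: The risk bounds.** The infimum in (1) can be restricted to $\|f\|_{\mathcal H_0}\le\rho_n$, by comparison with $f=0$. Such functions belong to $\mathcal F$, by Step 3 of Appendix B. Proposition 2 and (C.3) now bound $\|S_\infty-f^*\|_n^2$ by the right sides of (1) and (2). Inequality (C.2) and Step 1 give the same bounds for $\mathcal E(S_\infty)$ and $\mathcal E(F_\infty)$.

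For fixed $f\in\mathcal H_0$, the expression inside the infimum in (1) converges to $\mathcal E(f)$. Consistency follows from the density of $\mathcal H_0$. ∎

## Appendix D. Proof of Theorem 3

All $o(1)$ terms below tend to zero in probability, uniformly in $t$.

**Step 1: Near equality.** Appendix C shows that $\|S_\infty-f^*\|_n\to0$. Hence $\|s_\infty-\xi\|_n\to0$ and $R_D(S_\infty)\to\sigma^2$. By density, we can choose $f=f_n$ in (B.4) such that $R_D(f_n)\to\sigma^2$ and $\lambda\|f_n\|_{\mathcal H_0}^2\to0$. Both additional terms in (B.4) then tend to zero. Since $\Phi$ is nonincreasing,
$$\Phi_\infty\to\sigma,\qquad I_t(\Phi_t-\sigma)=o(1).\tag{D.1}$$
By (B.1), $\|S_t-f^*\|_n$ is bounded. Hence (C.1) gives
$$\langle\xi,S_t-f^*\rangle_n=o(1).\tag{D.2}$$

**Step 2: Locating the spikes.** Consider the unit vector $E=(s_i(\infty)e_i(\infty))_i/\|s_\infty\|_n$ in $\mathcal H_q^n$. It satisfies
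$$\langle\chi_\infty,E\rangle=\|s_\infty\|_n=I_\infty+o(1).$$
Since $\|\chi_\infty-\chi_t\|\le I_\infty-I_t+\delta$, we get $\langle\chi_t,E\rangle\ge I_t-o(1)$. Together with $\|\chi_t\|\le I_t+\delta$, this gives $\|\chi_t-I_tE\|=o(1)$.

Set $q_i(t)=q(z_i(t),z_i(\infty))$. Taking coordinatewise inner products with $e_i(t)$ yields
$$\big\|s_t-(I_t/\sigma)\,(\xi_iq_i(t))_i\big\|_n=o(1).$$

**Step 3: Testing against the noise.** By (A.5), $-r_t=\xi-(S_t-f^*)-s_t+O(\delta)$. Take the inner product with $\xi/\|\xi\|_n$. Step 2 and (D.2) give
$$\|r_t\|_n\ge\sigma-\frac{I_t}{\sigma^2}\cdot\frac1n\sum_i\xi_i^2q_i(t)-o(1).$$
Add $I_t-\sigma$ to both sides, multiply by $I_t$, and apply (D.1). This shows
$$I_t^2\cdot\frac1n\sum_i\xi_i^2\,(1-q_i(t))=o(1).\tag{D.3}$$

**Step 4: Conclusion.** If $R_D(F_t)\le(1-\epsilon)\sigma^2$, then $I_t\ge\Phi_\infty-\|r_t\|_n\ge\epsilon\sigma/2-o(1)$. Also, $\dot I_t\ge\lambda'(\Phi_\infty-I_t)$ implies $I_t\ge\Phi_\infty(1-e^{-\lambda't})$. Thus $I_t$ is bounded away from zero on $\mathcal T_\epsilon$.

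By (A.3), for any $u>0$, the fraction in the theorem is at most
$$\frac1n\#\{i:|\xi_i|\le u\}+\frac1{u^2(1-e^{-\epsilon^2/2})}\cdot\frac1n\sum_i\xi_i^2(1-q_i(t)).$$
The second term vanishes uniformly on $\mathcal T_\epsilon$ by (D.3). The first converges to $\mathbb P(|\xi|\le u)$, which tends to zero as $u\to0$. ∎

## Appendix E. Proof of Theorem 4

Let $X_t=(\theta_t,U_t)$, let $X_t^\circ$ be the reference flow, and let $\mathcal L(\theta,U)=\frac12R_D(U\circ z_\theta)$. By (A.1) and (B2), $\nabla\mathcal L$ is bounded and Lipschitz on the ball of radius $\rho+1$ around $X_0$. The constants do not depend on $a$ or $b$.

While $|X_t-X_t^\circ|\le1$, equations (A.5) and (A.6), together with $\|s_t\|_n\le\lambda tY$, give
$$\big|\dot X_t+\nabla\mathcal L(X_t)\big|\le C\lambda(1+t)+|\Gamma_t| .\tag{E.1}$$
In the same range, $\|S_t-S_t^\circ\|_\infty\le C|X_t-X_t^\circ|+\delta$.

**Proof of (a).** By (A.3), (A.7) and Cauchy–Schwarz, $|\Gamma_t|\le Ct\lambda/\gamma$. Gronwall's inequality gives the claimed bound up to the first time at which $|X_t-X_t^\circ|=1$. Since the bound is below one, this time exceeds $T$.

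**Proof of (b).** The energy identity allows us to take $\rho=Y\sqrt T$. We work up to the first time at which
$$|X_t-X_t^\circ|=1\qquad\text{or}\qquad\max_i|\dot z_i(t)-\dot z_i^\circ(t)|=c/4 .$$
Both quantities vanish at time zero.

The velocities $\dot z_i^\circ$ are uniformly Lipschitz in time. We can therefore split $[0,T]$ into a bounded number of intervals on which each of them varies by at most $c/4$. For each $i$ and each interval, there is then a unit vector $e$ with $\langle e,\dot z_i\rangle\ge c/2$. The substitution $s=\langle e,z_i(u)-z_i(t)\rangle$ and (A.3) bound the integral of $|\nabla q(z_i(t),z_i(u))|$ over the part of this interval before $t$ by
$$\frac2c\int_{\mathbb R}\frac2\gamma\,e^{-s^2/(4\gamma^2)}\,ds=\frac{8\sqrt\pi}c .$$

Let $\bar r_i=\sup_{u\le t}|r_i(u)|$. By (A.5), $\bar r_i\le C+|y_i|+\lambda T\bar r_i$, so $\|\bar r\|_n\le C$ for large $n$. Hence (A.7) gives $|\Gamma_t|\le C\lambda$.

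Now (E.1) and Gronwall's inequality yield $|X_t-X_t^\circ|+|\dot X_t-\dot X_t^\circ|\le C\lambda$. This also bounds $\max_i|\dot z_i-\dot z_i^\circ|$ by $C\lambda$. For large $n$, neither stopping condition is met before time $T$. ∎

## Appendix F. Proof of Theorem 5

Let $G_i=\partial z_i(0)^\top\partial z_i(0)$. These matrices are bounded by a constant $B$ that depends only on the backbone and $\theta_0$. Define
$$M(t,u)=\frac1n\sum_ir_i(t)\,r_i(u)\,G_i .$$

**Lemma F.1.** *Let $v_0=0$, $b<a$ and $t_1\le n^C$. Suppose that for a constant $c_0>0$ and a matrix $M_0\succeq c_0I$,*
$$\|M(t,u)-M_0\|\le c_0/8\qquad\text{for all }u\le t\le t_1 .$$
*Then $\sup_{t\le t_1}|\theta_t-\theta_0|=o(\gamma)$.*

*Proof.* Set $\zeta_t=(\theta_t-\theta_0)/\gamma$ and $\mu=\lambda/\gamma=n^{a-b}$. We work until $|\zeta_t|$ first reaches a small constant $\zeta_*$.

**Step 1: A memory equation.** By (B2),
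$$z_i(t)-z_i(u)=\gamma\,(\partial z_i(0)+O(\gamma))(\zeta_t-\zeta_u).$$
Also $\partial z_i(t)^\top P_{z_i(t)}=\partial z_i(t)^\top$, because $z_i$ stays on the sphere. Thus (A.2) gives
$$\partial z_i(t)^\top\nabla q(z_i(t),z_i(u))=-\gamma^{-1}\big(G_i+O(\gamma+\zeta_*^2)\big)(\zeta_t-\zeta_u).$$
Since $v_0=0$, we have $\|U_t\|_{\mathcal H}\le Ct$. For small $\zeta_*$ and large $n$, equations (A.6) and (A.7) therefore become
$$\gamma\dot\zeta_t=V_t-\mu\int_0^t\big(M_0+Q(t,u)\big)(\zeta_t-\zeta_u)\,du,\tag{F.1}$$
with $|V_t|\le C_1t$ and $\|Q(t,u)\|\le c_0/6$.

**Step 2: A maximum principle.** Let $\bar\zeta_t=\frac1t\int_0^t\zeta_u\,du$ and $\tilde\zeta_t=\zeta_t-\bar\zeta_t$. Then $\frac d{dt}\bar\zeta_t=\tilde\zeta_t/t$, and $\tilde\zeta_t\to0$ as $t\to0$. Set $H=4C_1/(c_0\mu)$. As long as $|\tilde\zeta|\le H$ on $(0,t]$, we have
$$|\zeta_t-\zeta_u|\le H\big(2+\log(t/u)\big),\qquad\int_0^t|\zeta_t-\zeta_u|\,du\le3tH .\tag{F.2}$$
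Suppose $t$ is the first time with $|\tilde\zeta_t|=H$. Since $\int_0^t(\zeta_t-\zeta_u)\,du=t\tilde\zeta_t$, equations (F.1) and (F.2) give
$$\frac\gamma2\frac d{dt}|\tilde\zeta_t|^2\le\gamma\langle\tilde\zeta_t,\dot\zeta_t\rangle\le C_1tH-\mu t\,c_0H^2+\mu t\,\frac{c_0}2H^2<0 .$$
This contradicts the choice of $t$. Hence (F.2) holds throughout.

**Step 3: Total displacement.** By (F.1), $|\dot\zeta_t|\le n^{C_2}$ for $t\le1$ and some constant $C_2$. Thus $|\zeta_t|\le1/n$ until time $u=n^{-C_2-1}$. For later times, (F.2) gives $|\zeta_t|\le1/n+C\mu^{-1}\log n$. This tends to zero, so $\zeta_*$ is never reached. ∎

**Proof of (a).** Take $M_0=\frac1n\sum_iy_i^2G_i$, whose limit is at least $\sigma^2\Sigma$, and set $c_0=\sigma^2\lambda_{\min}(\Sigma)/2$. By (A.5), $\|r_t+y\|_n\le Ct+\delta$. Lemma F.1 therefore applies up to a small constant time $t_0$.

**Proof of (b).** Take $M_0=\frac1n\sum_i\xi_i^2G_i$, whose limit is $\sigma^2\Sigma$, and keep the same $c_0$. By (B.1), $R_D(S_t)\le\|y\|_n^2+\delta$. With (D.2), this gives
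$$\|S_t-f^*\|_n\le\|f^*\|_{L_2(P_X)}+o(1).$$
Set $t_1=c_*\sigma/(2Y\lambda)$. For $t\le t_1$ we have $\|s_t\|_n\le c_*\sigma/2$, and hence $\|r_t+\xi\|_n\le2c_*\sigma$ with probability tending to one. By Cauchy–Schwarz,
$$\|M(t,u)-M_0\|\le B(4c_*+4c_*^2)\sigma^2+o(1)\qquad(u\le t\le t_1).$$
If $c_*$ is a small multiple of $\lambda_{\min}(\Sigma)/B$, Lemma F.1 applies up to time $t_1$.

Suppose now that $|\theta_t-\theta_0|=\gamma$ for some $t>t_1$, and let $e=(\theta_t-\theta_0)/\gamma$. Since $\theta_{t_1}-\theta_0=o(\gamma)$,
$$|z_i(t)-z_i(t_1)|^2/\gamma^2=e^\top G_ie+o(1)$$
uniformly in $i$. These numbers are at most $B+o(1)$, and their mean is at least $\lambda_{\min}(\Sigma)-o(1)$. So a fixed positive fraction of them exceed $\lambda_{\min}(\Sigma)/2$. By Theorem 3, applied at the times $t$ and $t_1$ with a small $\epsilon$, this event has probability tending to zero. ∎

## Appendix G. Proof of Corollary 7

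**Step 1: The reference flow converges.** Since $\phi=0$, the space $\mathcal H$ consists of linear functions, and the reference flow acts on $X=(\theta,v)$. At $X_0$, the partial derivatives of the predictor are constant multiples of
$$1,\qquad x_1,\dots,x_{d+1},\qquad\sqrt{1-\psi(x_{d+1})^2},\qquad\psi(x_{d+1}),\qquad x_j\,\psi'(x_{d+1})\quad(j\le d).$$
These functions are linearly independent. Indeed, suppose a linear combination vanishes. Restricting to $x_{d+1}<0$ shows that the linear terms vanish, and that the coefficients of $1$ and $\sqrt{1-\psi^2}$ are opposite. Parity in $(x_1,\dots,x_d)$ removes the last group. Finally, $\sqrt{1-\psi^2}-1$ and $\psi$ are linearly independent.

For $\theta^*=0$, the population loss therefore has zero gradient and a positive definite Hessian at $X_0$. By continuity, there are $c,\rho>0$ and $\epsilon_0\le\rho$ with the following property. For all $|\theta^*|\le\epsilon_0$, the Hessian is at least $2cI$ on the ball of radius $\rho$ around $X_0$, and the gradient at $X_0$ has norm at most $c\rho/4$.

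Equicontinuity and Chebyshev's inequality on a finite net give the same statements for $\mathcal L$, with $cI$ and $c\rho/2$. They hold with probability $1-O(1/n)$, uniformly in $\theta^*$. The gradient along the reference flow then has norm at most $(c\rho/2)e^{-ct}$, so the flow stays in the ball. Convexity gives $R_D(S_t^\circ)\le R_D(f^*)+Ce^{-ct}$.

**Step 2: The upper bound.** Take $T=c^{-1}\log n$. By (C.3), $\|S_T^\circ-f^*\|_n^2\le Cn^{-1+\eta}$. If $b-a$ is large enough, Theorem 4(a) gives $\|S_T-S_T^\circ\|_\infty\le1/n$, and also $\lambda(1+T)\le1/n$. Bound (2) yields $\mathcal E(F_\infty)\le Cn^{-1+\eta}$.

Choosing $a'\in(3/d,a)$ makes all failure probabilities $O(1/n)$. The clipped excess risk is always at most $C\log^2n$, so the bound holds in expectation.

**Step 3: The lower bound.** Draw $\nu(\theta^*)$ uniformly from the spherical cap of admissible directions. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues on $L_2(P_X)$ of the kernel $K(x,x')=\mathbb E[f^*(x)f^*(x')]$.

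The average risk of a linear estimator depends on the prior only through $K$. It is therefore at least the Bayes risk of Gaussian process regression with covariance $K$ and unit noise. By Opper and Vivarelli (1999), this Bayes risk, averaged over the inputs, is at least
$$\sum_i\frac{\mu_i}{1+n\mu_i}.$$

Let $\bar K$ be the corresponding kernel for directions uniform on the whole sphere. By Bach (2017, Appendix D.2), its eigenvalue on spherical harmonics of large even degree $\ell$ has order $\ell^{-(d+7)}$. The multiplicity has order $\ell^{d-1}$, so the $i$-th eigenvalue of $\bar K$ is at least $ci^{-(d+7)/d}$.

A finite number $J$ of rotated caps cover the sphere. Hence $\bar K$ is dominated, as an operator, by a constant times the sum of $J$ rotated copies of $K$. Weyl's inequality gives $\mu_i\ge c(Ji)^{-(d+7)/d}$. At least $cn^{d/(d+7)}$ eigenvalues therefore exceed $1/n$. Each contributes at least $1/(2n)$ to the sum, which proves the lower bound $cn^{-7/(d+7)}$. ∎
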